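# Risk bounds for one-dimensional forests with arbitrary splitting rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genuer proved that averaging regressograms built on uniform random partitions multiplies their variance by at most three fourths, asymptotically. We ask how much averaging can gain when the partitions are chosen in any way, possibly from the responses and from the regression function itself. The predictor is one-dimensional with a positive Lipschitz density, the noise is sub-Gaussian with variance $\sigma^2$, and every tree uses the whole sample.

For every $C^2$ regression function with positive derivative, the best forest of trees with about $n^{1/3}$ cuts has quadratic risk $(1/3+o(1))\,\sigma^2\log n/n$. For the empirical loss, this holds with no limit on the number of cuts. In sup norm, no forest beats the rate $n^{-1/3}$ on such a function. Finally, for Gaussian noise and cuts placed midway between observations, the best $L^p$ rate of a forest on a Hölder ball of smoothness $\beta>1$ is $n^{-\min\{\beta/(2\beta+1),\,1/3+1/(3p)\}}$.

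**Key-words:** Random forests, Non-parametric regression, Lower bounds, Rate of convergence, Isotonic regression.

## 1 Introduction

A random forest [2] averages many trees, and each tree predicts by the mean response in a cell of a partition. Genuer [6] measured what this averaging brings in a simple model, where $[0,1]$ is cut at $k$ independent uniform points. The variance term is asymptotically $\sigma^2(k+1)/n$ for one tree and at most $\frac34\sigma^2(k+1)/n$ for a large forest. With $k$ of order $n^{1/3}$, both have risk $O(n^{-2/3})$ on Lipschitz functions.

Larger gains have been found since, still for partitions independent of the data. Arlot and Genuer [1] showed that averaging also reduces the bias, which gives the rate $n^{-4/5}$ for smooth functions away from the boundary. Mourtada et al. [12] obtained minimax rates for Mondrian forests up to smoothness two, with a similar boundary restriction. Cattaneo et al. [4] computed the exact variance constant of these forests, which is $(4-4\log 2)/3$ in dimension one. They also reached higher smoothness by combining forests with signed coefficients.

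Existing lower bounds restrict the way trees are grown. They concern non-adaptive forests [11], centered forests [10], single honest trees [17], or greedy algorithms such as CART [3, 18]. They do not say which limitations come from the splitting rule and which come from averaging cell means. Minimax bounds do not answer this either, since they apply to all estimators.

We study this question in the framework of [6], with no restriction on how the cuts are chosen. There are two main results.

- For a smooth function with positive derivative and $k\approx n^{1/3}$, the factor $\frac34(k+1)$ can be replaced by $\log k$, with negligible bias, by using response-dependent cuts. The resulting risk $\sigma^2\log n/(3n)$ is optimal, constant included, even among forests of such trees designed with knowledge of the regression function.
- In stronger norms, forests lose a power of $n$. With Gaussian noise and midpoint cuts, some forest attains the $L^p$ minimax rate on the Hölder ball of smoothness $\beta>1$ if and only if $p<\infty$ and $\beta(p-2)\le p+1$.

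Both results come from a link between forests and the decreasing least squares fit of the noise. It lets us use an identity of Soloff et al. [15] on isotonic regression.

Section 2 sets the notation. Section 3 constructs a forest and bounds its risk. Section 4 gives the lower bounds and the optimal rates. Section 5 lists what remains open, and Section 6 contains the proofs.

## 2 Framework

We observe $n$ i.i.d. pairs following the model
$$Y_i=s(X_i)+\varepsilon_i,\qquad i=1,\dots,n .$$
We assume throughout that:

- *the $X_i$ have a continuous positive density $\mu$ on $[0,1]$; their law is also denoted by $\mu$;*
- *the $\varepsilon_i$ are independent of the design and centered, with variance $\sigma^2>0$, and $\mathbb E e^{t\varepsilon}\le e^{v^2t^2/2}$ for some $v$ and all real $t$.*

We relabel the sample so that $X_1<\dots<X_n$, and write $s_i=s(X_i)$. A *range* is a set of consecutive indices.

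A *tree* is the regressogram of the whole sample on a partition of $[0,1]$ into intervals. As in [6], it equals $0$ on empty cells. A *forest* is a finite convex combination of trees. We use three sets of forests:

- $\mathcal F$ is the set of all forests;
- $\mathcal F_k$ is the set of forests whose trees have at most $k$ cuts, placed anywhere;
- $\mathcal F_{\rm mid}$ is the set of forests whose trees have any number of cuts, all at midpoints $(X_i+X_{i+1})/2$, as in CART.

Let $\|\cdot\|_p$ be the norm of $L^p(\mu)$, let $\|f\|_\infty=\sup_{[0,1]}|f|$, and let $\|f\|_{\rm emp}^2=\frac1n\sum_i f(X_i)^2$. For a set of forests $\mathcal G$, define
$$R_n(s,\mathcal G)=\mathbb E\inf_{f\in\mathcal G}\|f-s\|_2^2,\qquad R_n^{\rm emp}(s,\mathcal G)=\mathbb E\inf_{f\in\mathcal G}\|f-s\|_{\rm emp}^2 .$$
The infimum is inside the expectation. A lower bound on these quantities therefore applies to every splitting rule, every stopping rule, every number of trees and every choice of convex weights.

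We write $H_k=1+\frac12+\dots+\frac1k$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, on $k$ or on the number of trees.

## 3 Risk bounds for guided forests

### 3.1 Tree definition

We build a random tree whose expectation is a prescribed function.

Divide the sample into $K$ consecutive non-empty groups, with sizes $n_j$ and mean responses $y_j$. Cuts are made only between groups, at midpoints. A node is a range $I=\{a+1,\dots,b\}$ of groups. For $z\in\mathbb R^K$, let $\bar z_I$ be the mean of $z$ over $I$ with weights $n_j$, and put
$$\Gamma_t(z)=\sum_{j=a+1}^t n_j(\bar z_I-z_j),\qquad a<t<b .$$
A vector $\theta$ is *admissible on $I$* if it is nondecreasing on $I$, if $\bar\theta_I=\bar y_I$, and if $\Gamma_t(\theta)\le\Gamma_t(y)$ for all $t$. For such a vector, we use the following rule.

**Grow$(I,\theta)$.**

1. If $\theta$ is constant on $I$, make $I$ a leaf.
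2. Otherwise let $\rho=\max_t\Gamma_t(\theta)/\Gamma_t(y)$, and let $t^*$ be the first maximizer.
3. With probability $1-\rho$, make $I$ a leaf.
4. With probability $\rho$, cut after group $t^*$ and apply Grow to both children, with the vector $\theta'=\bar y_I+(\theta-\bar y_I)/\rho$.

Let $\Pi$ be the least squares projection, with weights $n_j$, onto the **nonincreasing** vectors. Given any nondecreasing $\theta\in\mathbb R^K$, put $h=\Pi(y-\theta)$. The *tree guided by $\theta$* first cuts at every jump of $h$. It then applies Grow$(I,\theta+h)$ on each of the resulting nodes $I$.

**Proposition 1.** *For all data and every nondecreasing $\theta$, the guided tree is well defined. Its expected values on the groups, given the data, form the vector*
$$\theta+\Pi(y-\theta).\tag{1}$$
*In particular, the corresponding step function belongs to $\mathcal F_{\rm mid}$.* ■

**Remark 1.** When $y$ is itself nondecreasing, it is known that admissible vectors are mixtures of block averages of $y$; see the description of extreme points under majorization by Kleiner et al. [9]. Here $y$ is arbitrary, as noisy data require. Stretching a vector until a constraint becomes tight is the usual device in constructive proofs of Carathéodory's theorem.

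### 3.2 Forest definition

Let $2\le k\le n$ and $r=\lceil n/k\rceil$. Let $g$ be a nondecreasing function, called the guide, which may depend on the data. A tree is drawn as follows.

1. Draw $\nu$ uniformly in $\{0,\dots,r-1\}$. Form groups by separating observations $i$ and $i+1$ whenever $i\equiv\nu \pmod r$.
2. Make the first and the last group leaves.
3. On the other groups, which all have size $r$, grow the tree guided by the group means of the $g(X_i)$.

This tree has at most $k$ cuts. The random shift is that of Scott's averaged shifted histogram [14] and of the toy model of [1].

Let $\hat s_{g,q}$ be the average of $q$ such trees, drawn independently given the data. Let $\hat s_g$ be its expectation given the data.

We first study the ideal guide $g=s$, for a nondecreasing $s$. Let $\tilde s_\nu$ be the step function equal to the mean of the $s_i$ on the cell of each group, and put $\tilde s=\frac1r\sum_\nu\tilde s_\nu$. By analogy with [6], we call $\hat s_s-\tilde s$ the variance term and $\tilde s-s$ the bias term. The first is not centered, so we will combine them by the triangle inequality.

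In the rest of this section, $\|\cdot\|$ is either $\|\cdot\|_2$ or $\|\cdot\|_{\rm emp}$.

### 3.3 Variance of a forest

**Proposition 2.** *If $s$ is nondecreasing, then*
$$\mathbb E\|\hat s_s-\tilde s\|^2\le\frac{\sigma^2}{n}\Big[\Big(1+\frac kn\Big)H_k+4\Big].$$ ■

This is the counterpart of the bound $\frac34\sigma^2(k+1)/n$ of [6]. The dependence on $k$ is now logarithmic.

### 3.4 Bias of a forest

**Proposition 3.** *If $s$ is $C^2$ and $\mu$ is Lipschitz, then*
$$\mathbb E\|\tilde s-s\|^2\le C\Big(\frac1{k^3}+\frac1{nk}\Big).$$ ■

### 3.5 Risk bounds for a forest

Taking $k$ of order $n^{1/3}$, as in [6], makes the bias negligible.

**Theorem 1.** *Let $s$ be $C^2$ and nondecreasing, and let $\mu$ be Lipschitz. Take $k=\lceil n^{1/3}\rceil$ and $q/n\to\infty$. If $\mathbb E\|g-s\|_\infty^2=o(\log n/n)$, then*
$$\mathbb E\|\hat s_{g,q}-s\|^2\le\Big(\frac13+o(1)\Big)\frac{\sigma^2\log n}{n}.$$ ■

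The choice $g=s$ is enough to bound $R_n$ and $R_n^{\rm emp}$. In parametric models the guide can be computed from the data. For instance, if $s$ is a polynomial of known degree, the least squares polynomial clipped to $[-n,n]$ has mean squared sup-norm error $O(1/n)$. Its running maximum is nondecreasing and is no farther from $s$ in sup norm, so it is a valid guide.

The guide is then more accurate than the forest. The purpose of Theorem 1 is to show that the lower bound of the next section is attained.

## 4 Risk bounds for arbitrary forests

### 4.1 A constraint shared by all forests

Let $J=\{a+1,\dots,b\}$ be a non-empty range of observations and let $z\in\mathbb R$. The *borders* of $J$ are the elements of $\{a,b\}\setminus\{0,n\}$. Define
$$\Delta(J,z)=\sum_{t\text{ border of }J}\Big[\max_{A}\sum_{i\in A}(Y_i-z)+\max_B\sum_{i\in B}(z-Y_i)\Big].$$
Here $A\subset J$ and $B\subset J^c$ run over the ranges that are empty or contain one of the indices $t$, $t+1$.

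**Proposition 4.** *Every $f\in\mathcal F$ satisfies $\sum_{i=1}^n(Y_i-f(X_i))=0$ and*
$$\sum_{i\in J}\big(Y_i-f(X_i)\big)\le\Delta(J,z).$$ ■

When $J$ corresponds to the sublevel set $\{s\le z\}$, all the sums in $\Delta(J,z)$ have negative drift, so $\Delta(J,z)$ is small. A forest therefore cannot remove a large positive excess of noise from such a set.

### 4.2 Quadratic risk

Propositions 1 and 4 already give an exact finite-sample result.

**Proposition 5.** *For every $n$,*
$$\sup_{s\text{ nondecreasing}}R_n^{\rm emp}(s,\mathcal F)=\frac{\sigma^2H_n}{n}.$$ ■

The supremum is approached by very steep functions. We now fix $s$ and assume that, for some $c_0>0$,
$$s\text{ is Lipschitz and }\ s(x')-s(x)\ge c_0(x'-x)\ \text{ for all }x\le x'.\tag{2}$$

**Theorem 2.** *Under (2), the following bounds hold.*

*(i) $R_n^{\rm emp}(s,\mathcal F)\ge\big(\frac13-o(1)\big)\sigma^2\log n/n$.*

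*(ii) If $1\le k\le n^{\kappa+o(1)}$ with $\kappa<1/2$, then $R_n(s,\mathcal F_k)\ge\big(\min\{\frac13,1-2\kappa\}-o(1)\big)\sigma^2\log n/n$.*

*(iii) $R_n(s,\mathcal F_{\rm mid})\ge\big(\frac16-o(1)\big)\sigma^2\log n/n$.* ■

Combining Theorems 1 and 2 gives our first main result.

**Corollary 1.** *Let $s$ be $C^2$ with $s'>0$ on $[0,1]$, and let $\mu$ be Lipschitz. If $n^{1/3}\le k\le n^{1/3+o(1)}$, then*
$$R_n(s,\mathcal F_k)\ \sim\ R_n^{\rm emp}(s,\mathcal F)\ \sim\ \frac{\sigma^2\log n}{3n}.$$
*Moreover, $R_n(s,\mathcal F_{\rm mid})$ lies between $\frac16-o(1)$ and $\frac13+o(1)$ times $\sigma^2\log n/n$.* ■

**Remark 2.** Under (2), any step function with $k$ jumps is at squared $L^2(\mu)$ distance at least $c_0^2\min\mu/(12(k+1)^2)$ from $s$. For $k=\lceil n^{1/3}\rceil$, the best tree thus has risk of order $n^{-2/3}$. The ratio between the risks of the best forest and of the best tree is of exact order $n^{-1/3}\log n$, under the assumptions of Corollary 1.

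### 4.3 Risks in $L^p$

The unavoidable error is concentrated where $s$ is extreme, so stronger norms make it more visible.

**Theorem 3.** *Consider one of the following two cases:*

*(a) $s$ satisfies (2); put $x_0=0$ and $\alpha=1$;*

*(b) $s$ is $C^2$ and $(x-x_0)s'(x)\ge c_0(x-x_0)^2$ on $[0,1]$, for some $x_0\in(0,1)$ and $c_0>0$; put $\alpha=2$.*

*Let $\delta=n^{-1/(2\alpha+1)}$. For large $n$, with probability at least $1/10$,*
$$\sup_{|x-x_0|\le C\delta}|f(x)-s(x)|\ge c\,\delta^{\alpha}\quad\text{for all }f\in\mathcal F,$$
$$\Big(\int_{|x-x_0|\le C\delta}|f-s|^p\,d\mu\Big)^{1/p}\ge c\,\delta^{\alpha+1/p}\quad\text{for all }f\in\mathcal F_{\rm mid}\text{ and }2\le p<\infty .$$ ■

So no forest estimates $s(x)=x$ uniformly at a rate faster than $n^{-1/3}$. A single regular regressogram already achieves $(\log n/n)^{1/3}$. Case (b) shows that there is also an obstruction inside the interval: near the vertex of a parabola, no forest beats $n^{-2/5}$.

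For $\beta>1$, put $d=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ be the set of functions whose derivatives of orders $0,\dots,d$ are bounded by $L$, and whose $d$-th derivative is $(\beta-d)$-Hölder with constant $L$. Our second main result is that, on these balls, case (a) accounts for the entire loss in rate.

**Theorem 4.** *Assume that the noise is Gaussian. Let $\beta>1$, $L>0$ and $1\le p\le\infty$. Then*
$$\inf_{\hat s}\ \sup_{s\in\mathcal H(\beta,L)}\mathbb E\|\hat s-s\|_p\ \asymp\ n^{-\min\left\{\frac{\beta}{2\beta+1},\ \frac13+\frac1{3p}\right\}},$$
*where the infimum is over all estimators that take their values in $\mathcal F_{\rm mid}$.* ■

For example, when $\beta=2$, such forests can attain the unrestricted minimax rate exactly for $p\le5$.

## 5 Conclusion

In dimension one, averaging trees can gain much more than a constant factor, and the largest gain can be computed. For smooth functions with positive derivative and the number of cuts used in [6], the best possible risk is $\sigma^2\log n/(3n)$ to first order. In sup norm, the same functions allow at most a logarithmic gain over one tree.

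Two questions remain open for the integrated quadratic risk. For $\mathcal F_{\rm mid}$, we know the constant only up to a factor of two. For freely placed cuts, our lower bound weakens when $k$ exceeds $n^{1/3}$ by a power of $n$, and gives nothing when $k\ge\sqrt n$. Our results also do not cover trees fitted on resampled data, or several predictors.

## 6 Proofs

### 6.1 Preliminary facts

**Monotone projection.** Let $h=\Pi z$ with $z\in\mathbb R^K$. Properties (P1) and (P2) are classical [13, Chapter 1]. Property (P3) is Theorem 2.2 and equation (3.1) in the arXiv version of [15], after reversing the order of the coordinates.

- **(P1)** The sums $\sum_{j\le t}n_j(h_j-z_j)$ are nonnegative. They vanish for $t=K$ and whenever $h_t>h_{t+1}$. In particular, on each of its level sets, $h$ is the weighted mean of $z$.
- **(P2)** $h_j=\min_{a\le j}\max_{b\ge j}\bar z_{\{a,\dots,b\}}=\max_{b\ge j}\min_{a\le j}\bar z_{\{a,\dots,b\}}$. In particular, $\Pi$ is $1$-Lipschitz for the maximum norm.
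- **(P3)** If the weights are equal and the $z_j$ are i.i.d., then for every measurable $\varphi\ge0$,
$$\mathbb E\sum_{j=1}^K\varphi(h_j)=\sum_{l=1}^K\mathbb E\,\varphi\Big(\frac{z_1+\dots+z_l}{l}\Big).$$

**Noise.** Let $S_u$ be the partial sums of independent copies of $\varepsilon$, or of $-\varepsilon$. For $a,b>0$, the process $\exp(2b(S_u-bu)/v^2)$ is a supermartingale. Hence
$$\mathbb P(\exists u:\ S_u\ge a+bu)\le e^{-2ab/v^2}.$$
We have $x+\gamma u^2\ge x/2+u\sqrt{2\gamma x}$, and $xu\ge xt/2+xu/2$ for $u\ge t$. It follows that, for $x,\gamma>0$,
$$\mathbb P\Big(\max_{u\ge0}(S_u-\gamma u^2)>x\Big)\le\exp\big(-\sqrt{2\gamma}\,x^{3/2}/v^2\big),\tag{3}$$
$$\mathbb P\Big(\sup_{u\ge t}|S_u|/u>x\Big)\le2\exp\big(-tx^2/(2v^2)\big).\tag{4}$$
We also use the standard bound $\mathbb E\max_i\varepsilon_i^2\le C\log n$.

**Design.** Let $\Phi$ be the distribution function of $\mu$. Put $X_0=0$, $X_{n+1}=1$ and $U_i=\Phi(X_i)$. For $1\le b-a\le n$, the variable $U_b-U_a$ has law $\mathrm{Beta}(b-a,\,n+1-b+a)$. In every fixed moment norm, it deviates from its mean $(b-a)/(n+1)$ by $O(\sqrt{b-a}/n)$.

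Let $V_i$ be the set of points of $[0,1]$ whose nearest observation is $X_i$, and let $m_i=\mu(V_i)$. Forests in $\mathcal F_{\rm mid}$ are constant on each $V_i$. We have
$$c\,(U_{i+1}-U_{i-1})\le m_i\le U_{i+1}-U_{i-1},\qquad \mathbb E\frac1{U_{i+1}-U_{i-1}}=n .\tag{5}$$

Put $w=\lceil\log^2n\rceil$ and $\eta=(\log n)^{-1/4}$. Let $\Omega$ be the event that
$$|n(U_b-U_a)-(b-a)|\le\eta\,(b-a)\quad\text{whenever }b-a\ge w .$$
The binomial Chernoff bound and a union bound give $\mathbb P(\Omega^c)\le Cn^2e^{-c\log^{3/2}n}$. This is smaller than any negative power of $n$. On $\Omega$, for large $n$:

- every $V_i$ has length at most $Cw/n$;
- every interval of length $t\ge Cw/n$ contains between $cnt$ and $Cnt$ observations;
- for $l>w$, the $l$-th observation on either side of any point is at distance at least $cl/n$ from that point.

We write $\mathbb E_X$ for the expectation given the design.

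### 6.2 Proof of Proposition 1

We show by induction on the size of $I$ that, if $\theta$ is admissible on $I$, then Grow$(I,\theta)$ is well defined and has expectation $\theta$ on $I$.

If $\theta$ is constant, it equals $\bar y_I$, which is the value of the leaf. This covers the case of a single group.

Otherwise, since $\theta$ is nondecreasing, its mean over any proper initial part of $I$ is strictly smaller than $\bar\theta_I$. Thus $0<\Gamma_t(\theta)\le\Gamma_t(y)$ for all $t$, and $\rho\in(0,1]$. The vector $\theta'$ is nondecreasing, has mean $\bar y_I$, and satisfies
$$\sum_{j=a+1}^tn_j(\theta'_j-y_j)=\Gamma_t(y)-\Gamma_t(\theta)/\rho\ \ge0,$$
with equality at $t=t^*$. So on each child, the partial sums of $n_j(\theta'_j-y_j)$ are nonnegative and the total is zero. This means that $\theta'$ is admissible on both children. By induction, the expected output on $I$ is
$$(1-\rho)\bar y_I+\rho\,\theta'=\theta .$$

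Now let $\theta$ be any nondecreasing vector and $h=\Pi(y-\theta)$. On a level set of $h$, the vector $\theta+h$ is nondecreasing. By (P1), the partial sums of $n_j(\theta_j+h_j-y_j)$ over this set are nonnegative, with total zero. So $\theta+h$ is admissible there, and (1) follows. ■

### 6.3 Proofs of Propositions 2 and 3, and of Theorem 1

**Proposition 2.** Fix $\nu$, and let $K\le k+1$ be the number of groups. By Proposition 1, the expected tree given $\nu$ and the data is $\tilde s_\nu+h_\nu$, for a step function $h_\nu$ with values $h_{\nu,j}$.

On each of the two outer groups, $h_{\nu,j}$ is the mean of the noise, so $\mathbb Eh_{\nu,j}^2=\sigma^2/n_j$. On the inner groups, $h_\nu$ is the image under $\Pi$ of $K-2$ i.i.d. centered variables of variance $\sigma^2/r$. By (P3),
$$\sum_{j\text{ inner}}\mathbb Eh_{\nu,j}^2=\frac{\sigma^2}{r}H_{K-2}.$$

The $h_{\nu,j}$ depend only on the noise. The cell of group $j$ has empirical mass $n_j/n$ and expected $\mu$-mass at most $(n_j+1)/n$. By independence,
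$$\mathbb E\|h_\nu\|^2\le\frac{\sigma^2}{n}\Big[\Big(1+\frac1r\Big)H_k+4\Big].$$
We conclude by convexity, since $\hat s_s-\tilde s=\frac1r\sum_\nu h_\nu$ and $1/r\le k/n$. ■

**Proposition 3.** Suppose first that $r\le i\le n+1-r$. As $\nu$ varies, the group of $i$ runs over all the ranges of size $r$ that contain $i$. Hence
$$\tilde s(X_i)-s_i=\sum_{l=1}^{r-1}\frac{r-l}{r^2}\,(s_{i+l}+s_{i-l}-2s_i).$$
The function $s\circ\Phi^{-1}$ has a Lipschitz derivative, so
$$|s_{i+l}+s_{i-l}-2s_i|\le C|U_{i+l}+U_{i-l}-2U_i|+C(U_{i+l}-U_{i-l})^2 .$$
It follows that $\tilde s(X_i)-s_i$ has $L^4(\mathbb P)$ norm at most $C(\sqrt r/n+r^2/n^2)$.

There are at most $2r$ other indices. For them, this norm is at most $Cr/n$, because $s\circ\Phi^{-1}$ is Lipschitz.

The oscillation of $s$ on $V_i$ has $L^4(\mathbb P)$ norm at most $C/n$, and $m_i$ has $L^2(\mathbb P)$ norm at most $C/n$. Summing over $i$ with the Cauchy–Schwarz inequality gives, for both norms,
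$$\mathbb E\|\tilde s-s\|^2\le C\Big(\frac r{n^2}+\frac{r^4}{n^4}+\frac{r^3}{n^3}\Big).$$
Since $r\le2n/k$, the result follows. ■

**Theorem 1.** By (1) and (P2), $\|\hat s_g-\hat s_s\|_\infty\le2\|g-s\|_\infty$. Each tree is bounded by $\max_i|Y_i|$, and the trees are independent given the data. So $\mathbb E\|\hat s_{g,q}-\hat s_g\|^2\le C\log n/q$.

Both mean squared differences are $o(\log n/n)$. The bound of Proposition 3 is $O(1/n)$, and $H_k=\frac13\log n+O(1)$. Proposition 2 and Minkowski's inequality conclude the proof. ■

### 6.4 Proofs of Propositions 4 and 5

**Proposition 4.** By linearity, it suffices to treat one tree. The residuals $Y_i-f(X_i)$ sum to zero on each cell, which gives the first claim.

Let $I$ be the range of observations in a non-empty cell, and put $\pi=|I\cap J|/|I|$. Then
$$\sum_{i\in I\cap J}\big(Y_i-f(X_i)\big)=(1-\pi)\sum_{i\in I\cap J}(Y_i-z)+\pi\sum_{i\in I\setminus J}(z-Y_i).$$
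This vanishes unless $I$ contains both $t$ and $t+1$ for some border $t$. In that case $I\cap J$ is one of the ranges $A$ for this border. The set $I\setminus J$ consists of one range $B$ for each border that $I$ crosses. All the maxima in $\Delta(J,z)$ are nonnegative, and each border is crossed by at most one cell. Summing over the cells gives the inequality. ■

We record a consequence. For a forest $f$, put $e_i=f(X_i)-s_i$. Let $\zeta\in\mathbb R^n$ be nonincreasing, and let $z_1,\dots,z_{n-1}$ be any real numbers. Summation by parts and Proposition 4 give
$$\langle\zeta,\varepsilon-e\rangle=\sum_{t=1}^{n-1}(\zeta_t-\zeta_{t+1})\sum_{i\le t}\big(Y_i-f(X_i)\big)\le\sum_{t=1}^{n-1}(\zeta_t-\zeta_{t+1})\,\Delta(\{1,\dots,t\},z_t).\tag{6}$$
Here and below, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean product and norm on $\mathbb R^n$.

**Proposition 5.** Let $h=\Pi\varepsilon$, with unit weights. Proposition 1, with groups of size one and $\theta=(s_i)$, gives a forest with $e=h$. By (P3), $\mathbb E|h|^2=\sigma^2H_n$. This proves the upper bound.

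For the lower bound, take $s(x)=\Lambda x$. Almost surely, $Y_1\le\dots\le Y_n$ for all large $\Lambda$. Then $\Delta(\{1,\dots,t\},Y_t)=0$ for every $t$. By (6) and (P1), every forest satisfies $\langle h,e\rangle\ge\langle h,\varepsilon\rangle=|h|^2$, and so $|e|\ge|h|$. Let $\Lambda\to\infty$ and apply Fatou's lemma. ■

### 6.5 Proof of Theorem 2

Put $\Delta=\max_{1\le t<n}\Delta(\{1,\dots,t\},s_t)$.

**Lemma 1.** *Under (2), for large $n$, we have $\mathbb E_X\Delta\le Cn^{1/3}\log n$ on $\Omega$.* ■

Indeed, on $\Omega$, the sum of $|s_i-s_t|$ over the $u$ observations closest to the border $t$, on either side, is at least $cu^2/n-Cw^2/n$. For large $n$, this is at least $cu^2/n-1$. The sign of $s_i-s_t$ makes it a negative drift in both maxima that define $\Delta(\{1,\dots,t\},s_t)$.

So each of these maxima is at most $1+\max_u(S_u-\gamma u^2)$, with $\gamma=c/n$, for a walk $S$ as in (3). A union bound over the $2(n-1)$ walks proves Lemma 1.

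For $0<\lambda\le1$, consider Huber's function
$$\varphi(x)=\max_{|z|\le\lambda}(2zx-z^2)=x^2-(|x|-\lambda)_+^2 .$$
It is nonnegative and $2\lambda$-Lipschitz, and it satisfies $x^2-x^4/\lambda^2\le\varphi(x)\le x^2$. Let $h=\Pi\varepsilon$, and let $\zeta$ be the vector $h$ clipped to $[-\lambda,\lambda]$.

**Lemma 2.** *Every forest satisfies*
$$\langle\zeta,e\rangle\ge\langle\zeta,h\rangle-2\lambda\Delta\qquad\text{and}\qquad\sum_i\varphi(e_i)\ge\sum_i\varphi(h_i)-4\lambda\Delta .$$
*Moreover, $\mathbb E\sum_i\varphi(h_i)\ge\sigma^2\log(n\lambda^2)-C$, with $C$ independent of $\lambda$.* ■

The vector $\zeta$ is constant on the level sets of $h$, so $\langle\zeta,\varepsilon\rangle=\langle\zeta,h\rangle$ by (P1). It is nonincreasing, with $\zeta_1-\zeta_n\le2\lambda$. The first inequality therefore follows from (6). The second follows from the first, since
$$\sum_i\varphi(e_i)\ge2\langle\zeta,e\rangle-|\zeta|^2\qquad\text{and}\qquad 2\langle\zeta,h\rangle-|\zeta|^2=\sum_i\varphi(h_i).$$
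Finally, the mean of $l$ copies of $\varepsilon$ has second moment $\sigma^2/l$ and fourth moment at most $C/l^2$. By (P3),
$$\mathbb E\sum_i\varphi(h_i)\ge\sum_{\lambda^{-2}\le l\le n}\Big(\frac{\sigma^2}{l}-\frac{C}{\lambda^2l^2}\Big)\ge\sigma^2\log(n\lambda^2)-C .$$
This proves Lemma 2.

We now prove the three parts of the theorem. Each time we discard $\Omega^c$, where the loss is nonnegative. We also use that $h$ and $\zeta$ are independent of the design.

**Part (i).** Take $\lambda=(n^{1/3}\log^3n)^{-1}$. On $\Omega$, Lemmas 1 and 2 give
$$\mathbb E_X\inf_{f\in\mathcal F}\sum_ie_i^2\ge\sigma^2\log(n\lambda^2)-C=\frac{\sigma^2}3\log n-O(\log\log n).$$

**Part (ii).** Let $B=\max_i|Y_i|+\|s\|_\infty$. For $f\in\mathcal F_k$, the function $f-s$ has total variation at most $2kB$. So $\varphi(f-s)$ has total variation at most $4\lambda kB$.

Divide $\{1,\dots,n\}$ into ranges $\{a+1,\dots,b\}$ of sizes between $w$ and $2w$. On $\Omega$, the interval $Q=(X_a,X_b]$ satisfies $n\mu(Q)\ge(1-\eta)(b-a)$. Therefore
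$$n\int_Q\varphi(f-s)\,d\mu\ge(1-\eta)\sum_{i=a+1}^b\varphi(e_i)-2w\operatorname{osc}_Q\varphi(f-s).$$
Summing over these disjoint intervals gives
$$n\|f-s\|_2^2\ge(1-\eta)\sum_i\varphi(e_i)-8w\lambda kB .$$
Take $\lambda=(\max\{k,n^{1/3}\}\log^3n)^{-1}$. Since $\mathbb E_XB\le C\sqrt{\log n}$, the last term has bounded expectation. Moreover,
$$\log(n\lambda^2)\ge\big(\min\{\tfrac13,1-2\kappa\}-o(1)\big)\log n .$$
Lemmas 1 and 2 give the claim.

**Part (iii).** Take $\lambda$ as in part (i). The set $V_i$ is contained in $[X_{i-1},X_{i+1}]$ and has at least half of its length. Since $\mu$ is positive and uniformly continuous, on $\Omega$ we have $m_i\ge(\frac12-o(1))(U_{i+1}-U_{i-1})$, uniformly in $i$. By (5),
$$\mathbb E\Big[\frac{\mathbf 1_\Omega}{nm_i}\Big]\le2+o(1).$$

We have $nm_ie_i^2\ge\zeta_ie_i-\zeta_i^2/(4nm_i)$. Summing over $i$ and using Lemmas 1 and 2, we get
$$\mathbb E\Big[\mathbf 1_\Omega\inf_f\ n\sum_im_ie_i^2\Big]\ge\mathbb P(\Omega)\,\mathbb E\langle\zeta,h\rangle-\Big(\frac12+o(1)\Big)\mathbb E|\zeta|^2-C .$$
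Now $|\zeta|^2\le\langle\zeta,h\rangle\le|h|^2$ and $\mathbb E|h|^2=\sigma^2H_n$. So the right-hand side equals $\frac12\mathbb E\sum_i\varphi(h_i)-o(\log n)$, which is at least $(\frac16-o(1))\sigma^2\log n$.

Finally, $s$ is Lipschitz and each $f\in\mathcal F_{\rm mid}$ is constant on the $V_i$. On $\Omega$, this gives
$$\|f-s\|_2\ge\Big(\sum_im_ie_i^2\Big)^{1/2}-\frac{Cw}{n}.$$
The last term is $o(n^{-1/2})$, and the claim follows. ■

### 6.6 Proof of Theorem 3

Let $A\ge1$ be a constant, to be chosen below. Until then, $c$ and $C$ do not depend on $A$, and $n$ is large given $A$. We work on $\Omega$.

Put $z=s(x_0)+(A\delta)^\alpha$, $Q=\{s\le z\}$ and $J=\{i:X_i\in Q\}$. The set $Q$ is an interval containing $x_0$. Each of its endpoints $x^*$ that lies in $(0,1)$ satisfies $cA\delta\le|x^*-x_0|\le CA\delta$. So $N=|J|$ lies between $cnA\delta$ and $CnA\delta$. At least $cN$ observations lie between $x_0$ and $x^*$.

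In both cases (a) and (b), if $x$ is on the same side of $x_0$ as $x^*$, then
$$|s(x)-z|\ge c\,(A\delta)^{\alpha-1}|x-x^*| .$$
Hence the sum of $|s_i-z|$ over the $u$ observations closest to $x^*$, either inside $Q$ or on the outer side of $x^*$, is at least $\gamma u^2-1$, where $\gamma=c(A\delta)^{\alpha-1}/n$. For inner ranges that go past $x_0$, this follows by keeping only the observations between $x^*$ and $x_0$ and using $u\le N$.

By (3) and the relation $n=\delta^{-(2\alpha+1)}$,
$$\mathbb E_X\Delta(J,z)\le C\gamma^{-1/3}+4\le C\sqrt{n\delta}\le C\sqrt{N/A}.$$
Fix $A$ so large that $\Delta(J,z)\le\sigma\sqrt N/2$ with conditional probability at least $0.99$. By the central limit theorem, $\sum_{i\in J}\varepsilon_i\ge\sigma\sqrt N$ with conditional probability at least $0.15$. When both events occur, Proposition 4 gives
$$\sum_{i\in J}e_i\ge\frac{\sigma\sqrt N}{2}\qquad\text{for all }f\in\mathcal F .\tag{7}$$
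Thus $\max_{i\in J}e_i\ge\sigma/(2\sqrt N)\ge c\delta^\alpha$, which is the first claim.

The two ends of $J$ are given by binomial variables, with standard deviations at most $\sqrt n=o(n\delta)$. So, with probability tending to one, $J$ lies in a deterministic range of size $O(n\delta)$. By (5) and Markov's inequality, $\sum_{i\in J}1/m_i\le CnN$ outside an event of probability $0.01+o(1)$. With (7) and the Cauchy–Schwarz inequality, this gives $\sum_{i\in J}m_ie_i^2\ge c/n$.

Let $Q'=\bigcup_{i\in J}V_i$, which lies within distance $C\delta$ of $x_0$. As at the end of Section 6.5, every $f\in\mathcal F_{\rm mid}$ satisfies $\int_{Q'}(f-s)^2d\mu\ge c/n$. By Hölder's inequality,
$$\Big(\int_{Q'}|f-s|^pd\mu\Big)^{1/p}\ge c\,n^{-1/2}\delta^{1/p-1/2}=c\,\delta^{\alpha+1/p}.$$
All the events used hold together with probability at least $0.13-o(1)$. ■

### 6.7 Proof of Theorem 4

We use the classical minimax rates for Gaussian regression with a design density bounded away from zero and infinity [16]. Over all estimators, the $L^p$ minimax risk on $\mathcal H(\beta,L)$ has order $n^{-\beta/(2\beta+1)}$ for $p<\infty$, and $(\log n/n)^{\beta/(2\beta+1)}$ for $p=\infty$. These rates are attained in expectation by piecewise polynomial least squares on a regular grid, clipped to $[-L,L]$. Call this estimator $\check s$.

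The lower bound follows from these rates and from Theorem 3(a), applied to $s(x)=Lx$.

For the upper bound, let $\hat s$ be a measurable choice of an element of the polytope $\mathcal F_{\rm mid}$ closest to $\check s$ in $L^p(dx)$. Since $\mu$ is bounded above and below,
$$\|\hat s-s\|_p\le C\|\check s-s\|_p+C\inf_{f\in\mathcal F_{\rm mid}}\|f-s\|_p .$$
It remains to construct a good $f$, which may depend on $s$. On $\Omega^c$ we take the tree with no cut, whose contribution is negligible. From now on we work on $\Omega$, and all constants are uniform over $\mathcal H(\beta,L)$.

Call a closed dyadic interval $D$ *flat* if $\operatorname{osc}_Ds\le(n|D|)^{-1/2}$. Every dyadic interval of length at most $(L^2n)^{-1/3}$ is flat. So the maximal flat intervals tile $[0,1]$, and their lengths are at least $t_0=cn^{-1/3}$. Let $\mathcal D$ be the family of those that contain $0$, $1$ or a zero of $s'$.

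**Lemma 3.** *There is $f\in\mathcal F_{\rm mid}$ such that, for $2<p<\infty$,*
$$\mathbb E_X\|f-s\|_p^p\le C_p\,n^{-p/2}\sum_{D\in\mathcal D}|D|^{1-p/2},\qquad\mathbb E_X\|f-s\|_\infty^p\le C_p\,n^{-p/2}\sum_{D\in\mathcal D}|D|^{-p/2}.$$ ■

To prove this, split the sample at the centers of the intervals of $\mathcal D$. The first and last pieces are made leaves. Any other piece lies between the centers of two consecutive intervals $D,D'\in\mathcal D$. The function $s$ is monotone on the gap between $D$ and $D'$, since $s'$ has no zero there.

Number the observations of such a piece from $1$ to $N$, and group them as follows:

- the $a$ observations in $D$ form one group, with guide equal to the value of $s$ at the right end of $D$;
- each observation in the gap forms its own group, with guide $s(X_i)$;
- the $a'$ observations in $D'$ form one group, with guide equal to the value of $s$ at the left end of $D'$.

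Here $a\asymp n|D|$ and $a'\asymp n|D'|$. The guide $\theta$ is monotone, so Proposition 1 applies, after changing all signs if $\theta$ is nonincreasing. Joining the random trees of all the pieces and taking the expectation defines $f\in\mathcal F_{\rm mid}$.

By (P2), the value of $\Pi(y-\theta)$ on a group is at most the largest mean of $y-\theta$ over an initial union of groups containing it. It is at least the smallest mean over a final union of groups containing it.

The difference between $s_i$ and the guide is zero in the gap. By flatness, it is at most $Ca^{-1/2}$ in absolute value on the first group, and at most $Ca'^{-1/2}$ on the last. So its mean over an initial or final union of groups with $t$ observations is at most $Ct^{-1/2}$ in absolute value.

Define
$$M(t)=\max_{t\le u\le N}\frac{|\varepsilon_1+\dots+\varepsilon_u|}{u}+Ct^{-1/2},$$
and define $M'(t)$ in the same way from the right end of the piece. We obtain
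$$|f(X_i)-s_i|\le M(\max\{i,a\})+M'(\max\{N+1-i,\,a'\}).\tag{8}$$
By (4), $\mathbb E_XM(t)^p\le C_pt^{-p/2}$, and likewise for $M'$. On the two extreme leaves, the largest error at the observations has $p$-th moment at most $C_p(n|D|)^{-p/2}$, where $D$ is the corresponding interval.

On $\Omega$ we have $\max\{i,a\}\ge cn\,(|D|+\operatorname{dist}(X_i,D))$, and the same holds for $D'$. Passing from $X_i$ to any $x\in V_i$ changes $s$ by $O(w/n)=o(n^{-1/2})$. It changes the distances by $O(w/n)=o(t_0)$. Therefore
$$\mathbb E_X|f(x)-s(x)|^p\le C_p\sum_{D\in\mathcal D}\big[n\,(|D|+\operatorname{dist}(x,D))\big]^{-p/2}.$$
Integrating in $x$ gives the first bound, because $p>2$. For the second, bound the right-hand side of (8) by $M(a)+M'(a')$ and sum the $p$-th moments over the pieces. This proves Lemma 3.

Let $N(t)$ be the number of intervals of $\mathcal D$ that have length $t$ and contain a zero of $s'$. Clearly $N(t)\le1/t$. Put $b=\min\{\beta,2\}$.

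**Lemma 4.** *We have $N(t)=0$ for $t<t_1=cn^{-1/(2b+1)}$. If $\beta>2$ and $t\ge t_1$, then $N(t)\le C(nt^5)^{1/(2\beta-4)}$.* ■

The case $t=1$ is trivial, so let $t<1$. The parent of an interval counted by $N(t)$ has length $\tau=2t$, contains a zero of $s'$ and is not flat. Call a dyadic interval with these three properties *bad*. Then $N(t)$ is at most twice the number of bad intervals.

On a bad interval, $|s'|\le L\tau^{b-1}$. Hence $L\tau^b>(n\tau)^{-1/2}$, which proves the first claim.

Now let $\beta>2$, so that $d\ge2$. Put $\rho_0=(L^2n\tau^5)^{-1/(2\beta-4)}$. If $\rho_0<\tau$, there are at most $1/\tau\le1/\rho_0$ bad intervals.

Otherwise, tile $[0,1]$ by dyadic intervals $Q$ of the largest possible length $\rho\le\min\{1,\rho_0\}$. Note that $\rho\ge\tau$. Suppose that $Q$ contains at least $d$ distinct zeros of $s'$. By Rolle's theorem, each of $s',\dots,s^{(d)}$ vanishes somewhere in $Q$. Integrating the Hölder bound repeatedly gives $|s''|\le L\rho^{\beta-2}$ on $Q$. On a subinterval of length $\tau$ containing a zero of $s'$, the oscillation of $s$ is then at most
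$$L\rho_0^{\beta-2}\tau^2=(n\tau)^{-1/2}.$$
So $Q$ contains no bad interval. If instead $Q$ contains fewer than $d$ zeros, it contains fewer than $2d$ bad intervals.

In all cases $N(t)\le C(1+1/\rho_0)$. For $t\ge t_1$ we have $nt^5\ge c$, so the term $1$ can be absorbed. This proves Lemma 4.

We can now conclude. Put $\delta=n^{-1/(2\beta+1)}$.

**Case $2<p<\infty$.** We bound $\sum_{D\in\mathcal D}|D|^{1-p/2}$ in three parts.

- The intervals containing $0$ or $1$ contribute at most $2t_0^{1-p/2}\le Cn^{(p-2)/6}$.
- Since $N(t)\le1/t$, the other intervals of length at least $c\delta$ contribute at most $C\delta^{-p/2}$. If $\beta\le2$, Lemma 4 shows that nothing is left.
- If $\beta>2$, the dyadic lengths $t\in[t_1,\delta]$ contribute at most $C\sum_t(nt^5)^{1/(2\beta-4)}t^{1-p/2}$. This is a geometric sum with $O(\log n)$ terms. Its extreme terms have orders $n^{(p-2)/10}$ and $\delta^{-p/2}$, so it is at most $C(\delta^{-p/2}+n^{(p-2)/10}\log n)$.

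Lemma 3 now gives
$$\mathbb E_X\|f-s\|_p^p\le Cn^{-p/2}\big(\delta^{-p/2}+n^{(p-2)/6}\big)=C\big(n^{-p\beta/(2\beta+1)}+n^{-(p+1)/3}\big),$$
which is the required rate.

**Case $p\le2$.** Choose $p'>2$ so close to $2$ that $\frac13+\frac1{3p'}\ge\frac\beta{2\beta+1}$, and use $\|\cdot\|_p\le\|\cdot\|_{p'}$.

**Case $p=\infty$.** For any $2<p'<\infty$, Lemmas 3 and 4 give
$$\mathbb E_X\|f-s\|_\infty^{p'}\le C\big[(nt_0)^{-p'/2}+t_1^{-1}(nt_1)^{-p'/2}\big]\le C\big[n^{-p'/3}+n^{(1-bp')/(2b+1)}\big].$$
Since $b>1$, the second term is smaller than the first when $p'$ is large enough. Hence $\mathbb E_X\|f-s\|_\infty\le Cn^{-1/3}$. The sup-norm risk of $\check s$ is $o(n^{-1/3})$ because $\beta>1$, and the proof is complete. ■
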